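\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\btheta}{\bm{\theta}}
\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\frC}{\mathfrak{C}}
\newcommand{\Rp}{\mathcal{R}_{\mathrm{pred}}}
\newcommand{\Rc}{\mathcal{R}_{\mathrm{cal}}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Pj}{\mathsf{P}}
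\newcommand{\T}{^{\mathrm{T}}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{\bf The Exact Cost of Ignoring the Design in Bayesian Calibration of Computer Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when one posterior distribution can both predict a physical system at the minimax rate and estimate the $L_2$ calibration parameter at the rate $n^{-1/2}$. Suppose the system has $p$ inputs and smoothness $\alpha>p/2$, and the design density has smoothness $\gamma\ge0$. Among all priors that do not depend on the design and attain the minimax prediction rate, the smallest worst-case calibration risk is of exact order $n^{-\min\{1/2,\,(\alpha+\gamma)/(2\alpha+p)\}}$. The two goals are therefore compatible if and only if $\gamma\ge p/2$. The lower bound assumes no Gaussian, product or other structure of the prior. Below the threshold, every sequence of such priors fails at a topologically generic pair of system and design density. The obstruction is not a shortage of information. We construct a Gaussian prior from the observed design points whose posterior is minimax for prediction and satisfies an efficient Bernstein--von Mises theorem for every design density bounded away from zero and infinity.
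\end{abstract}

\section{Introduction}

A computer model is calibrated against physical data for two reasons. One is to learn the parameter value at which the model best describes the physical system. The other is to predict the system itself, correcting for the imperfection of the model. Much of the appeal of the Bayesian formulation of \citet{KO} is that a single posterior distribution serves both purposes. Whether it can serve both optimally has been a central question in the theory of calibration.

\citet{TW} made the question precise by defining the calibration parameter as the $L_2$-projection of the system onto the model, and they gave an efficient estimator of it. Bayesian methods aimed at this parameter include the orthogonal Gaussian process \citep{Plumlee,Tuo}, the scaled Gaussian process \citep{GXW} and posterior projections \citep{Chak}. For uniformly distributed design points, \citet{XX} answered the question affirmatively. They placed a Mat\'ern prior on the system and projected its posterior draws onto the model, obtaining minimax contraction for the system together with an efficient normal limit for the parameter. Field data are seldom uniformly distributed, and their Remark 2 asserts that the theory carries over to design densities bounded away from zero and infinity. The assertion is plausible, because the design is ancillary and its density cancels from Bayes' formula.

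We show that it is false, and that no other prior chosen independently of the design can make it true. We call such priors \emph{design-free}. Our results are the following.
\begin{itemize}
\item[a)] \textbf{A trade-off for all priors:} Every design-free prior obeys an inequality that bounds its calibration risk from below in terms of its prediction risk.
\item[b)] \textbf{Exact rate:} Subject to minimax prediction, the best calibration rate is $n^{-\min\{1/2,(\alpha+\gamma)/(2\alpha+p)\}}$. If the design density is only known to be continuous, the finite-dimensional parameter is learned no faster than the entire system.
\item[c)] \textbf{Generic failure:} For $\gamma<p/2$, any given sequence of design-free priors attains both optimal risks only on a meagre set of systems and design densities. For $\gamma<p/4$, this is also true of contraction in probability.
\item[d)] \textbf{A remedy:} Adding one design-dependent Gaussian term to the Mat\'ern process gives minimax prediction and efficient calibration, with no smoothness of the design density.
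\end{itemize}

The closest earlier results come from outside calibration. Posterior bias for functionals is well documented for particular priors \citep{Knapik,CR}. \citet{RR} showed that ignoring a known sampling design can be fatal, but in their setting every estimator that ignores it fails. \citet{BR} showed that no rate-optimal estimator of a function yields efficient plug-in estimators of all bounded linear functionals. \citet{RBGK} and \citet{Ritov} developed Bayesian versions of these phenomena, including statements about general priors in which the unfavorable functional depends on the prior. \citet{Linero} showed that common priors independent of the sampling mechanism are dogmatic about selection bias, and computed the resulting bias for ridge regression. In our problem there is one fixed smooth functional, and both goals can be met without knowing the design density. We are not aware of an earlier exact rate, over all priors, for such a problem. Our remedy follows the idea of enlarging a prior in an estimated least favorable direction \citep{Hahn,RvdV,BLY}.

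Section \ref{sec:form} sets up the problem. Section \ref{sec:theory} contains the lower bounds and their matching upper bound, and Section \ref{sec:remedy} introduces the design-dependent prior. Section \ref{sec:disc} discusses what remains open. All proofs are in the Appendix.

\section{Problem Formulation}\label{sec:form}

\subsection{Background}

Let $\Omega=[0,1]^p$. The physical data $\calD_n=(\bx_i,y_i)_{i=1}^n$ satisfy
\begin{equation}
y_i=\eta_0(\bx_i)+e_i,\qquad \bx_i\sim g,\qquad e_i\sim\mathrm N(0,1),
\end{equation}
where all $\bx_i$ and $e_i$ are independent and $g$ is a density on $\Omega$. Any known noise variance reduces to this case by rescaling. Integrals with no indicated measure are Lebesgue integrals over $\Omega$, and $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are the norms of $L_2(\Omega)$ and $L_\infty(\Omega)$. Given a computer model $y^s:\Omega\times\Theta\to\mathbb R$, the calibration parameter of a system $\eta$ is
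\begin{equation}\label{eq:target}
\btheta^*_\eta=\argmin_{\btheta\in\Theta}\|\eta-y^s(\cdot,\btheta)\|_2^2,
\end{equation}
with ties broken measurably. Write $\btheta_0^*=\btheta^*_{\eta_0}$ and $\dot y^s=\partial y^s/\partial\btheta$, and let $\bV_\eta$ be the Hessian of the objective in \eqref{eq:target} at $\btheta^*_\eta$. Two conditions are assumed throughout.
\begin{itemize}
\item[A1] The set $\Theta\subset\mathbb R^q$ is compact, and $y^s$ is infinitely differentiable on a neighborhood of $\Omega\times\Theta$.
\item[A2] For some $\eta_\circ\in L_2(\Omega)$, the minimizer $\btheta^*_{\eta_\circ}$ is unique and interior, $\bV_{\eta_\circ}$ is positive definite, and the coordinates of $\dot y^s(\cdot,\btheta^*_{\eta_\circ})$ are linearly independent.
\end{itemize}
The simplest example is $y^s(\bx,\theta)=\theta$, for which $\theta^*_\eta=\int\eta$ whenever this integral lies in $\Theta$.

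Put $\bS(\eta,\btheta)=\int[\eta-y^s(\cdot,\btheta)]\,\dot y^s(\cdot,\btheta)$. We call $(\btheta,\eta)$ \emph{compatible} if $\btheta=\btheta^*_\eta$ or $\bS(\eta,\btheta)=\bm0$. The first bound below is a uniform version of Lemma 1 of \citet{XX}.

\begin{lemma}[Linearization]\label{lem:taylor}
There is $\rho>0$ such that, on the ball $\|\eta-\eta_\circ\|_2<2\rho$, the properties in A2 hold, $\bV_\eta^{-1}$ is bounded, and $\eta\mapsto\btheta^*_\eta$ has bounded first and second derivatives. The first derivative is $f\mapsto\int\bh_\eta f$, where $\bh_\eta=2\bV_\eta^{-1}\dot y^s(\cdot,\btheta^*_\eta)$. Uniformly over $\eta_0\in\mathcal U=\{\|\eta_0-\eta_\circ\|_2<\rho\}$ and all compatible $(\btheta,\eta)$,
\begin{align}
\Big\|\btheta^*_\eta-\btheta^*_0-\int\bh_{\eta_0}(\eta-\eta_0)\Big\|&\lesssim\|\eta-\eta_0\|_2^2,\label{eq:taylor}\\
\Big\|\int\dot y^s(\cdot,\btheta_0^*)(\eta-\eta_0)\Big\|&\lesssim\|\btheta-\btheta_0^*\|+\|\eta-\eta_0\|_2^2.\label{eq:score}
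\end{align}
\end{lemma}

\subsection{Design-Free Priors}

A \emph{design-free prior} $\Pi$ is the law of a compatible random pair $(\btheta,\eta)$, where $\eta$ is a jointly measurable process with bounded paths. It may depend on $n$, on the computer model and on the class of truths under consideration, but not on the data or on the particular density $g$. Its posterior is
\[
\Pi(\dd\btheta,\dd\eta\mid\calD_n)\propto\exp\Big\{-\frac12\sum_{i=1}^n[y_i-\eta(\bx_i)]^2\Big\}\,\Pi(\dd\btheta,\dd\eta).
\]
The prior is \emph{projected} if $\btheta=\btheta_\eta^*$ almost surely. Following \citet{vdVvZ}, we assess a posterior by its risks
\[
\Rp=\Big\{\E\int\|\eta-\eta_0\|_2^2\,\dd\Pi(\cdot\mid\calD_n)\Big\}^{1/2},\qquad
\Rc=\E\int\|\btheta-\btheta_0^*\|\,\dd\Pi(\cdot\mid\calD_n),
\]
where $\E$ is the expectation under $(\eta_0,g)$.

\begin{remark}[Scope]
The definition covers the projection of any prior on the system, such as a Gaussian process with hyperpriors, a sum of trees, a neural network, or the prior on $\eta$ implied by the Kennedy--O'Hagan model. It covers the orthogonal Gaussian process, under which $\bS(\eta,\btheta)=\bm0$. Adding an independent prior on $g$ changes nothing. The original Kennedy--O'Hagan parameter, which is not tied to \eqref{eq:target}, is not covered.
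\end{remark}

\section{Theoretical Properties}\label{sec:theory}

We begin with the classes of truths. Let $\frC_\nu$ and $\calH_\nu$ be the H\"older and Sobolev spaces of order $\nu$ on $\Omega$, with $\|\cdot\|_{\frC_0}=\|\cdot\|_\infty$. Fix $\alpha>p/2$ and $\gamma\ge0$. Complete the pairs of $C^\infty$ functions under the norm $\|\eta_0\|_{\frC_\alpha}+\|\eta_0\|_{\calH_\alpha}+\|g\|_{\frC_\gamma}$. Let $\calP_\gamma$ consist of those pairs in the completion for which $\eta_0\in\mathcal U$ and $g$ is a strictly positive probability density. It is an open subset of a closed affine subspace, and hence a Baire space.

A \emph{regular class} is a nonempty open set $\calO\subset\calP_\gamma$ on which the norm and $\|1/g\|_\infty$ are bounded. An arbitrarily small ball around a smooth system and the uniform density is an example. Constants may depend on $\calO$, the computer model, $\alpha$, $\gamma$ and $p$, but not on $n$.

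The minimax prediction rate is $\eps_n=n^{-\alpha/(2\alpha+p)}$. With a prediction accuracy $\eps\ge\eps_n$ we associate the resolution
\[
\delta=(n\eps^2)^{-1/p}.
\]
Note that $\delta^\alpha\le\eps$, with equality at $\eps=\eps_n$. The following is our main result.

\begin{theorem}[Trade-off for All Priors]\label{thm:main}
Let $\calO$ be a regular class. There are $c,C>0$ such that, for every $n$, every $\eps\in[\eps_n,1]$ and every design-free prior,
\begin{equation}\label{eq:main}
\sup_{\calO}\Rp\le\eps\quad\Longrightarrow\quad
\sup_{\calO}\Rc\ge c\,\delta^\alpha\min\Big\{\delta^\gamma,\frac{\delta^{2\alpha}}{\eps^2}\Big\}-C\eps^2 .
\end{equation}
For projected priors, the same bound holds with $\Rc$ replaced by the norm of the bias of the posterior mean of $\btheta$.
\end{theorem}

The idea is easiest to describe for $\theta^*_\eta=\int\eta$. Perturb the system by $au$ and the design density by $\pm bu$, where $u$ is a random oscillation slightly finer than $\delta$. This moves the average response by a multiple of $\pm ab$ and leaves the target unchanged. We show that a posterior with prediction risk $\eps$ cannot reproduce the oscillation, even when $u$ can be read off the design points. To avoid bias it must then leave a systematic residual. That requires prior mass to grow exponentially with $\theta$ under one sign of $b$, and to decay exponentially under the other. A design-free prior cannot do both.

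The bound is attained by the prior of \citet{XX}. Let $\Psi_\alpha$ be the Mat\'ern covariance with roughness $\alpha$ and fixed range.

\begin{theorem}[Mat\'ern Priors]\label{thm:matern}
Let $\eps_n\le\eps\le n^{-1/4}$ and $\tau=\eps\delta^{-\alpha}$. For large $n$, the projected prior with $\eta\sim\mathrm{GP}(0,\tau^2\Psi_\alpha)$ satisfies $\Rp\lesssim\eps$ and $\Rc\lesssim n^{-1/2}+\delta^{\alpha+\gamma}$, uniformly over any regular class.
\end{theorem}

\begin{corollary}[Exact Rates]\label{cor:exact}
Let $\calO$ be a regular class and $L$ any sufficiently large constant. The infima below are over design-free priors, and $n\to\infty$.
\begin{itemize}
\item[(a)] For every $\gamma\ge0$,
\[
\inf\Big\{\sup_\calO\Rc:\ \sup_\calO\Rp\le L\eps_n\Big\}\asymp n^{-\min\left\{\frac12,\ \frac{\alpha+\gamma}{2\alpha+p}\right\}}.
\]
In particular, both optimal rates are attainable together if and only if $\gamma\ge p/2$.
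\item[(b)] If $p/3\le\gamma<p/2$ and $\alpha+\gamma>p$, then
\[
\inf\Big\{\sup_\calO\Rp:\ \sup_\calO\Rc\le Ln^{-1/2}\Big\}\asymp n^{-\frac12+\frac{p}{4(\alpha+\gamma)}}.
\]
\end{itemize}
\end{corollary}

The threshold in (a) does not involve $\alpha$. With three or more inputs, Lipschitz design densities already make the goals incompatible, however smooth the system is. Part (b) gives the exact amount of undersmoothing that $\sqrt n$-calibration requires.

The unfavorable truth in a worst-case bound may move with $n$. The next theorem shows that failure also occurs at fixed truths, and at topologically most of them. Its form is borrowed from \citet{Freedman}, who showed that generic pairs of prior and truth are inconsistent. Here the conclusion holds for every sequence of design-free priors.

\begin{theorem}[Generic Failure]\label{thm:generic}
Let $\gamma<p/2$ and $\lambda>(\alpha+\gamma)/(2\alpha+p)$. There is $\varsigma>0$ such that, for every sequence $(\Pi_n)$ of design-free priors, the following hold at all $(\eta_0,g)$ outside a meagre subset of $\calP_\gamma$.
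\begin{itemize}
\item[(a)] $\limsup_{n\to\infty}\max\{\Rp/(n^\varsigma\eps_n),\ n^\lambda\Rc\}=\infty$.
\item[(b)] If $\gamma<p/4$, then
\begin{equation}\label{eq:generic}
\liminf_{n\to\infty}\E\,\Pi_n\Big(\|\eta-\eta_0\|_2\le n^\varsigma\eps_n,\ \|\eta-\eta_0\|_\infty\le n^\varsigma,\ \|\btheta-\btheta_0^*\|\le n^{-\lambda}\ \Big|\ \calD_n\Big)=0.
\end{equation}
\end{itemize}
\end{theorem}

One may always take $\lambda<1/2$. Suppose \eqref{eq:generic} holds with such a $\lambda$, and the two events concerning $\eta$ have posterior probability tending to one. Then any credible set for $\btheta$ of fixed level and diameter $O_{\mathbb P}(n^{-1/2})$ has coverage tending to zero along a subsequence.

\begin{remark}[Non-uniform designs]
If Theorem 1 and Corollary 3 of \citet{XX} held for all continuous positive design densities, the expectation in \eqref{eq:generic} would tend to one throughout $\calP_0$ for every $\lambda<1/2$. The extension asserted in their Remark 2 therefore fails for the target \eqref{eq:target}. This does not affect their results for the uniform design. One could instead weight \eqref{eq:target} by $g$, but the calibration parameter would then change with the sampling plan.
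\end{remark}

\section{A Design-Dependent Prior}\label{sec:remedy}

We now remove the obstruction by letting the prior use the design points, but not the responses. Put $\bar\alpha=\alpha+p/2$ and partition $\Omega$ into cubes of side $\ell=1/\lceil(n/\log^4n)^{1/p}\rceil$. Let $\calS_n$ be the space of piecewise polynomials of degree at most $\lceil\bar\alpha\rceil$ on this partition. Let $\mathbf b$ be a vector listing an $L_2$-orthonormal basis of $\calS_n$, each element supported on one cube. Define
\[
\mathbf G_n=\frac1n\sum_{i=1}^n\mathbf b(\bx_i)\mathbf b(\bx_i)\T,\qquad J_nh=\mathbf b\T\mathbf G_n^{-1}\int\mathbf b\,h,
\]
with $J_n=0$ if $\mathbf G_n$ has an eigenvalue below $1/n$. Outside that exceptional case,
\begin{equation}\label{eq:quad}
\frac1n\sum_{i=1}^n(J_nh)(\bx_i)f(\bx_i)=\int hf\qquad\text{for all }f\in\calS_n,
\end{equation}
so $J_nh$ is an empirical version of $h/g$. We take the projected prior with
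\begin{equation}\label{eq:newprior}
\eta=W_1+J_nW_2,\qquad W_1,W_2\ \text{independent }\mathrm{GP}(0,\Psi_\alpha).
\end{equation}
The posterior of $\eta$ is still Gaussian, and $\mathbf G_n$ is block diagonal with blocks of fixed size. The law of $\eta$ does not involve $y^s$, so one posterior for $\eta$ serves all computer models satisfying A1 and A2.

\begin{theorem}[Simultaneous Optimality]\label{thm:remedy}
Let $\eta_0\in\mathcal U$ and let $g$ be a measurable density, with $\|\eta_0\|_{\frC_\alpha}+\|g\|_\infty+\|1/g\|_\infty\le K$. For fixed $K$ and large $n$, the prior \eqref{eq:newprior} satisfies $\Rp\lesssim\eps_n$ and $\Rc\lesssim n^{-1/2}$ uniformly over such pairs. At each such pair, the posterior mean $\widehat\btheta$ of $\btheta$ satisfies
\[
\widehat\btheta-\btheta_0^*=\frac1n\sum_{i=1}^n\frac{\bh_{\eta_0}(\bx_i)}{g(\bx_i)}e_i+o_{\mathbb P}(n^{-1/2}),
\]
and, with $\bm\Gamma=\int\bh_{\eta_0}\bh_{\eta_0}\T/g$ and the supremum taken over Borel sets,
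\[
\sup_A\Big|\Pi\big(\sqrt n(\btheta-\widehat\btheta)\in A\mid\calD_n\big)-\mathrm N(\bm0,\bm\Gamma)(A)\Big|=o_{\mathbb P}(1).
\]
\end{theorem}

The score for a perturbation $f$ of $\eta_0$ is $ef(\bx)$. Hence $e\,\bh_{\eta_0}(\bx)/g(\bx)$ is the efficient influence function, and $\bm\Gamma$ is the efficient covariance. For $g=1$ it is the matrix found by \citet{TW}.

\section{Conclusion and Discussion}\label{sec:disc}

A posterior can be rate-optimal for calibration and prediction together. When the design density has fewer than $p/2$ derivatives, this is possible only if the prior on the system depends on the design, although the design is ancillary. Among design-free priors that predict at the minimax rate, none improves on the calibration rate of the Mat\'ern process.

Two questions are left open. First, Theorem \ref{thm:generic}(b) requires $\gamma<p/4$. For $p/4\le\gamma<p/2$ we have proved failure in risk, but not in probability. Second, Theorems \ref{thm:main} and \ref{thm:matern} match in the regimes of Corollary \ref{cor:exact}, but not for every $\eps$ and $\gamma$. We have also confined ourselves to Gaussian noise of known variance and to a smooth computer model that can be evaluated exactly.

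\appendix
\bigskip
\begin{center}{\large\bf APPENDIX}\end{center}

\section{Auxiliary Results}\label{app:aux}

\begin{proof}[Proof of Lemma \ref{lem:taylor}]
The map $\bS$ is smooth, and its derivative in $\btheta$ at $(\eta_\circ,\btheta^*_{\eta_\circ})$ is $-\bV_{\eta_\circ}/2$. The implicit function theorem gives a unique smooth local branch of solutions of $\bS=\bm0$, with the stated derivative. By compactness and uniqueness in A2, all minimizers for $\eta$ near $\eta_\circ$ are near $\btheta^*_{\eta_\circ}$, and so lie on this branch. The first assertions follow by continuity.

If $\|\eta-\eta_0\|_2\ge\rho$, the left sides of \eqref{eq:taylor} and \eqref{eq:score} are $\lesssim1+\|\eta-\eta_0\|_2\lesssim\|\eta-\eta_0\|_2^2$. Otherwise \eqref{eq:taylor} is Taylor's theorem, and compatibility implies $\bS(\eta,\btheta)=\bm0$. The integral in \eqref{eq:score} then equals $\bS(\eta,\btheta_0^*)-\bS(\eta,\btheta)$, and $\bS(\eta,\cdot)$ is Lipschitz uniformly over these $\eta$.
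\end{proof}

The lower bounds perturb the system and the design with the same random bumps, as in the minimax bounds of \citet{RTLV}. The resulting experiments are statistically distinguishable here, so a testing argument does not apply. We instead add one observation at a time and interpolate the log marginal likelihood. Both devices are familiar from the theory of spin glasses \citep{Tal}.

Write $\mu f=\int f\,\dd\mu$. The next lemma says that, after averaging over the noise, one observation changes a posterior only to second order.

\begin{lemma}[One More Observation]\label{lem:one}
Let $\mu$ be a probability measure, let $v=\mu f^2<\infty$, and let $e\sim\mathrm N(0,1)$. Put $z=\mu\exp(ef-f^2/2)$ and $w=\E_e[\exp(ef-f^2/2)/z]$. Then
\begin{itemize}
\item[(a)] $-v/2\le\E\log z\le0$ and $\E(\log z)^2\le2v+v^2/4$;
\item[(b)] $\mu|w-1|\le v$;
\item[(c)] $\mu(wf^2)\le27v$ and $|\mu(wf)-\mu f|\le29v$.
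\end{itemize}
\end{lemma}

\begin{proof}
(a) We have $\E z=1$ and, by Jensen's inequality, $\log z\ge e\,\mu f-v/2$. This gives the bounds on $\E\log z$, and also $\E(\log z)_-^2\le v+v^2/4$. Since $(\log z)_+^2\le2(z-1-\log z)$, we have $\E(\log z)_+^2\le v$.

(b) Jensen's inequality gives $w\ge\exp(-f^2/2-\E\log z)\ge1-f^2/2$. As $\mu w=1$, it follows that $\mu|w-1|=2\mu(1-w)_+\le v$.

(c) Let $\mu_e$ have density $\exp(ef-f^2/2)/z$ with respect to $\mu$, so that $\mu(wf^2)=\E\mu_ef^2$. This density is a decreasing function of $(f-e)^2$. Hence $\mu_e(f-e)^2\le\mu(f-e)^2$, and so $\mu_ef^2\le6e^2+4v$. This suffices if $v\ge1$. If $v<1$, the event $ve^2>1$ contributes at most $v\,\E[(6e^2+4)e^2]=22v$. On its complement $z\ge\exp(-3/2)$, so the complement contributes at most $\exp(3/2)v\le5v$. Finally, $|w-1||f|\le|w-1|+(w+1)f^2$.
\end{proof}

We next construct the perturbations. Fix a regular class $\calO$ and a $C^\infty$ pair $(\zeta_0,g_*)\in\calO$. Let $\psi[\eta]$ be the first coordinate of $\pm\dot y^s(\cdot,\btheta^*_\eta)$, with the sign fixed so that $\psi[\zeta_0]$ is positive somewhere. By A1 and Lemma \ref{lem:taylor}, $\eta\mapsto\psi[\eta]/g_*$ is a locally Lipschitz vector field on the closure of $C^\infty$ in $\frC_\alpha\cap\calH_\alpha$, near $\zeta_0$. So for some $T>0$ there is a solution of
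\[
\frac{\dd}{\dd t}\zeta_t=r_t,\qquad r_t=\psi_t/g_*,\qquad\psi_t=\psi[\zeta_t],\qquad0\le t\le T.
\]
Take $T$ so small that $(\zeta_t,g_*)\in\calO$ and $r_t$ is bounded below by a positive constant on a fixed cube. The map $t\mapsto r_t$ is Lipschitz in $\|\cdot\|_\infty$.

Divide that cube into $k=m^p$ equal cubes $I_1,\dots,I_k$. Fix a nonzero $\phi\in C_c^\infty((0,1)^p)$ with $|\phi|\le1$ that is orthogonal to all polynomials of degree at most $\alpha$. Let $\phi_j$ be its translate and dilate to $I_j$, with the same height. For $\omega\in[-1,1]^k$ put
\[
u_\omega=\sum_{j=1}^k\omega_j\phi_j,\qquad\eta_{t,\omega}=\zeta_t+au_\omega,\qquad g_{b,\omega}=g_*+bu_\omega .
\]
The $\frC_\nu$ and $\calH_\nu$ norms of $u_\omega$ are $O(m^\nu)$. Hence there is $c_0\in(0,1]$ such that all these pairs lie in $\calO$ when $0<a\le c_0m^{-\alpha}$ and $|b|\le c_0m^{-\gamma}$. We consider only such $a$ and $b$.

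Under $\E_{t,b}$, the vector $\omega$ is uniform on $[-1,1]^k$ and the data are drawn from $(\eta_{t,\omega},g_{b,\omega})$. Then
\[
\kappa_t:=\E_{t,b}\int r_tu_\omega^2\ \ge\ \kappa>0,
\]
with $\kappa$ independent of $m$ and $t$. Write $f=\eta-\eta_{t,\omega}$, let $Q_N$ be the posterior given $N$ observations, and put
\[
Z_N=\int\exp\Big\{\sum_{i=1}^N\big[e_if(\bx_i)-f(\bx_i)^2/2\big]\Big\}\dd\Pi .
\]
Nonnegativity of the Kullback--Leibler divergence of $Q_N$ from $\Pi$ gives, almost surely,
\[
Q_N\sum_i[y_i-\eta(\bx_i)]^2\le-2\log\int\exp\Big\{-\frac12\sum_i[y_i-\eta(\bx_i)]^2\Big\}\dd\Pi\le C_\Pi\Big(N+\sum_iy_i^2\Big).
\]
The last step restricts the integral to an $L_\infty$-ball of positive prior mass. These bounds show that $\log Z_N$ has all moments and justify the differentiations under the expectation below. The constant $C_\Pi$ is used for nothing else.

\begin{lemma}[Posterior Residual]\label{lem:res}
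Let $a\le\eps\le1$ and $b\ne0$. Suppose a prior not depending on $\omega$ or the data satisfies $\E_{t,b}Q_{N-1}\|f\|_2^2\le9\eps^2$. Put
\[
D(t,b)=\E_{t,b}\big[r_t(\bx_N)\,Q_Nf(\bx_N)\big],\qquad Y(t,b)=\E_{t,b}\,Q_{N-1}\int\psi_tf .
\]
Then, with $C_0$ independent of the prior and of $N,m,t,a,b,\eps$,
\[
\big|D(t,b)-Y(t,b)+ab\kappa_t\big|\le C_0\Big\{\eps^2+a|b|\Big(\frac{N\eps^2}{k}+\frac{|b|\eps^2}{a^2}\Big)\Big\}.
\]
\end{lemma}

\begin{proof}
Write $\E=\E_{t,b}$ and $Q=Q_{N-1}$. Put $v(\bx)=Qf(\bx)^2$, so that $\E\int v\le9\eps^2$. Let $w_\bx$ be the weight in Lemma \ref{lem:one} for the measure $Q$ and the function $\eta\mapsto f(\bx)$. Given $\omega$, $\calD_{N-1}$ and $\bx_N=\bx$, the expectation of the measure $Q_N$ is $w_\bx Q$.

\textbf{Step 1: Decomposition.} Lemma \ref{lem:one}(c) gives $D=\E Q\int r_tg_{b,\omega}f+O(\eps^2)$. Since $r_tg_{b,\omega}=\psi_t+br_tu_\omega$ and $f=\eta-\zeta_t-au_\omega$,
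\begin{equation}\label{eq:decomp}
D=Y-ab\kappa_t+bX+O(\eps^2),
\end{equation}
where
\[
X=\frac1k\sum_j\E[\omega_jQ\xi_j],\qquad\xi_j(\eta)=k\int r_t\phi_j(\eta-\zeta_t).
\]
The functionals $\xi_j$ do not depend on $\omega$. By the Cauchy--Schwarz inequality, $k^{-1}\sum_j\xi_j^2\lesssim\|\eta-\zeta_t\|_2^2$. As $a\le\eps$, this yields
\begin{equation}\label{eq:xi}
\frac1k\sum_j\E Q\xi_j^2\lesssim\eps^2 .
\end{equation}

\textbf{Step 2: Truncation.} Let $\Lambda=\min(1,a/|b|)$, and let $\bar\xi_j$ be $\xi_j$ clipped to $[-\Lambda,\Lambda]$. Since $|\xi_j-\bar\xi_j|\le\xi_j^2/\Lambda$, replacing $\xi_j$ by $\bar\xi_j$ changes $X$ by $O(\eps^2/\Lambda)$. By Lemma \ref{lem:one}(b), then replacing $Q$ by $Q_N$ changes it by $O(\Lambda\eps^2)$. Put $H_j(\omega)=\E[Q_N\bar\xi_j\mid\omega]$. Integration by parts in $\omega_j$ gives $\E[\omega_jH_j]=\frac12\E[(1-\omega_j^2)\partial_jH_j]$. Hence
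\begin{equation}\label{eq:X}
|X|\lesssim\frac{\eps^2}{\Lambda}+\frac1k\sum_j\E|\partial_jH_j| .
\end{equation}

\textbf{Step 3: Differentiation.} The coordinate $\omega_j$ enters through the design density and through the responses. We have $\partial(Q_N\bar\xi_j)/\partial y_i=\mathrm{Cov}_{Q_N}(\bar\xi_j,f(\bx_i))$. Exchangeability of the observations therefore gives
\[
\partial_jH_j=Nb\int\phi_j(\bx)\,\E\big[Q(w_\bx\bar\xi_j)\mid\omega\big]\dd\bx+Na\,\E\big[\phi_j(\bx_N)\,\mathrm{Cov}_{Q_N}(\bar\xi_j,f(\bx_N))\mid\omega\big].
\]
Because $\int\phi_j=0$, we may replace $w_\bx$ by $w_\bx-1$ in the first term. By Lemma \ref{lem:one}(b), its expected absolute value is at most $N|b|\Lambda\,\E\int_{I_j}v$.

In the second term, the absolute covariance is at most $Q_N\bar\xi_j^2+Q_Nf(\bx_N)^2$. By Lemma \ref{lem:one}(b) and (c), the average of this sum over $e_N$, given $\bx_N=\bx$, is at most $Q\xi_j^2+(\Lambda^2+27)v(\bx)$. Since $|b|\Lambda\le a$, the density $g_{b,\omega}$ is bounded, and $I_j$ has volume at most $1/k$, we obtain
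\[
\E|\partial_jH_j|\lesssim Na\Big(\frac1k\E Q\xi_j^2+\E\int_{I_j}v\Big).
\]
Now \eqref{eq:xi} and \eqref{eq:X} give $|X|\lesssim\eps^2+|b|\eps^2/a+aN\eps^2/k$. Substituting in \eqref{eq:decomp} proves the lemma.
\end{proof}

We now fix the perturbation sizes. Given $\eps\in[\eps_n,1]$, take a constant $M_0\ge\max(1,6C_0/\kappa)$ and set
\[
m=\lceil M_0/\delta\rceil,\qquad a=c_0m^{-\alpha},\qquad b=\min\Big\{c_0m^{-\gamma},\frac{a^2}{M_0\eps^2}\Big\},\qquad B=ab .
\]
Then $a\le m^{-\alpha}\le\eps$ and
\begin{equation}\label{eq:B}
B\asymp\delta^\alpha\min\{\delta^\gamma,\delta^{2\alpha}/\eps^2\}.
\end{equation}
For $N\le2n$ we have $N\eps^2/k+b\eps^2/a^2\le3/M_0$. So whenever Lemma \ref{lem:res} applies,
\begin{equation}\label{eq:slope}
\mp D(t,\pm b)\ge\kappa B/2-|Y(t,\pm b)|-C_0\eps^2 .
\end{equation}

\section{Proof of Theorem \ref{thm:main}}

Take $N=n+1$, keeping the prior fixed. Then $Q_{N-1}$ is the posterior in the theorem, and Lemma \ref{lem:res} applies. Let $R=\sup_\calO\Rc$. By Lemma \ref{lem:taylor}, $\|\psi_t-\psi[\eta_{t,\omega}]\|_2\lesssim a\le\eps$. Replacing $\psi_t$ by $\psi[\eta_{t,\omega}]$ thus changes $Y$ by $O(\eps^2)$. Applying \eqref{eq:score} with $\eta_0=\eta_{t,\omega}$ gives
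\begin{equation}\label{eq:Y}
|Y(t,\pm b)|\lesssim R+\eps^2 .
\end{equation}
For a projected prior, use \eqref{eq:taylor} instead, and take the expectation given $\omega$ before the norm. This gives \eqref{eq:Y} with $R$ equal to the largest norm of the bias of the posterior mean over $\calO$.

Let $F(t,b')=\E_{t,b'}\log Z_N$ for $0\le t\le T$ and $|b'|\le b$. The law of $(\omega,(\bx_i,e_i)_{i\le N})$ does not involve $t$, and $\partial_t\log Z_N=\sum_ir_t(\bx_i)[Q_Nf(\bx_i)-e_i]$. Hence
\[
\partial_tF(t,b')=N\,D(t,b').
\]
The parameter $b'$ enters only through the design density. By exchangeability and $\int u_\omega=0$,
\[
\partial_{b'}F(t,b')=N\,\E_{t,b'}\int u_\omega(\bx)\,\E\Big[\log\frac{Z_N}{Z_{N-1}}\ \Big|\ \omega,\calD_{N-1},\bx_N=\bx\Big]\dd\bx .
\]
The ratio $Z_N/Z_{N-1}$ is the variable $z$ of Lemma \ref{lem:one}, with $v=Q_{N-1}f(\bx)^2$. So $|\partial_{b'}F|\le N\eps^2/2$. Going around the rectangle $[0,T]\times[-b,b]$ gives
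\[
N\int_0^T[D(t,-b)-D(t,b)]\,\dd t=[F(T,-b)-F(T,b)]-[F(0,-b)-F(0,b)]\le2N\eps^2 .
\]
By \eqref{eq:slope} and \eqref{eq:Y}, the integrand is at least $\kappa B-C(R+\eps^2)$. Therefore $B\lesssim R+\eps^2$, which is \eqref{eq:main} by \eqref{eq:B}. \qed

\section{Proof of Theorem \ref{thm:generic}}

Put $\lambda_0=(\alpha+\gamma)/(2\alpha+p)$. For $\eps\asymp n^\varsigma\eps_n$, \eqref{eq:B} gives $B\gtrsim n^{-\lambda_0-C'\varsigma}$, where $C'$ depends only on $\alpha,\gamma,p$. Since $\lambda>\lambda_0$ and $\gamma<\alpha$, we can choose $\varsigma>0$ so small that
\begin{equation}\label{eq:small1}
n^{-\lambda}+\eps^2=o(B).
\end{equation}
If $\gamma<p/4$, then $n^{1-2\lambda_0}=n^{(p-2\gamma)/(2\alpha+p)}$ exceeds $\sqrt n\,\eps_n=n^{(p/2)/(2\alpha+p)}$ by a power of $n$. In that case we also require
\begin{equation}\label{eq:small2}
n^\varsigma\sqrt n\,\eps=o(nB^2).
\end{equation}

(a) For an integer $L$, consider the pairs at which the maximum in (a) is at most $L$ for all $n\ge L$. Both risks are lower semicontinuous in $(\eta_0,g)$ by Fatou's lemma, so this set is closed. If it had an interior point, it would contain a regular class. Theorem \ref{thm:main} with $\eps=Ln^\varsigma\eps_n$ would then contradict \eqref{eq:small1}. The union of these sets over $L$ is therefore meagre.

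(b) Consider the pairs at which the expectation in \eqref{eq:generic} is at least $1/L$ for all $n\ge L$. The law of $\calD_n$ is continuous in total variation, and the indicator of the event in \eqref{eq:generic} is upper semicontinuous in $\eta_0$. So this set is closed, and it suffices to show that it contains no regular class. Suppose it contains $\calO$. Use the construction of Appendix \ref{app:aux} with $\eps=n^\varsigma\eps_n$, $N=n$ and $n$ large. Constants may now depend on $L$.

\textbf{Step 1: Restricted priors.} Define
\[
A_t=\Big\{\|\eta-\zeta_t\|_2\le2\eps,\quad\|\eta-\zeta_t\|_\infty\le2n^\varsigma,\quad\Big|\int\psi_t(\eta-\zeta_t)\Big|\le C_1(n^{-\lambda}+\eps^2)\Big\}.
\]
The vanishing moments of $\phi$ give $a|\int\psi_tu_\omega|\lesssim am^{-\alpha}\le\eps^2$. Recall also that $\|\psi_t-\psi[\eta_{t,\omega}]\|_2\lesssim\eps$. By \eqref{eq:score}, if $C_1$ is large, $A_t$ contains every compatible pair in the event of \eqref{eq:generic} with $\eta_0=\eta_{t,\omega}$, for every $\omega$. In particular $\Pi_n(A_t)>0$.

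The prior $\Pi_n(\cdot\mid A_t)$ does not depend on $\omega$, and $\|f\|_2\le3\eps$ on $A_t$. So Lemma \ref{lem:res} applies to it, with $|Y|\lesssim n^{-\lambda}+\eps^2$. By \eqref{eq:slope} and \eqref{eq:small1}, its residual satisfies
\begin{equation}\label{eq:slope2}
\mp D(t,\pm b)\ge\kappa B/4 .
\end{equation}

Fix $b'\in\{-b,b\}$. For $|t'-t|\le\eps$, let $Z(t,t')$ be the integral $Z_n$ restricted to $A_t$ and computed with $f=\eta-\eta_{t',\omega}$. Put $G(t,t')=\E_{t',b'}\log Z(t,t')$. Jensen's inequality, applied in each direction, gives
\begin{equation}\label{eq:mass}
\log\Pi_n(A_t)-Cn\eps^2\le G(t,t)\le\log\Pi_n(A_t).
\end{equation}
Put $d=\zeta_{t'}-\zeta_t$, and hold $\omega$ and $(\bx_i,e_i)$ fixed. If $Q_n$ is the restricted posterior at $t$ and $f=\eta-\eta_{t,\omega}$, Jensen's inequality also gives
\[
\log\frac{Z(t,t')}{Z(t,t)}\ge\sum_{i=1}^n\Big\{d(\bx_i)\,Q_nf(\bx_i)-e_id(\bx_i)-\frac{d(\bx_i)^2}{2}\Big\}.
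\]
Here $d=(t'-t)r_t+O((t'-t)^2)$ uniformly, and $\E|Q_nf(\bx_n)|\lesssim1$ by Lemma \ref{lem:one}(c). Hence
\begin{equation}\label{eq:move}
G(t,t')\ge G(t,t)+n(t'-t)D(t,b')-Cn(t'-t)^2 .
\end{equation}

\textbf{Step 2: Changing the restriction.} Condition on $\omega$. The Efron--Stein inequality \citep[Section 3.1]{BLM} bounds the variance of a function $U$ of independent variables by $\sum_i\E(U-U_i)^2$, where $U_i$ is any function omitting the $i$th variable. Take $U=\log Z(t,t')$, and obtain $U_i$ by deleting observation $i$. On $A_t$ we have $\|\eta-\eta_{t',\omega}\|_2\lesssim\eps$ and $\|\eta-\eta_{t',\omega}\|_\infty\lesssim n^\varsigma$. So Lemma \ref{lem:one}(a) yields
\[
\mathrm{Var}\big(\log Z(t,t')\mid\omega\big)\lesssim n^{1+2\varsigma}\eps^2,
\]
and the same bound holds for $\log Z(t',t')$.

Under $(\eta_{t',\omega},g_{b',\omega})$ we have $\E\,\Pi_n(A_{t'}\mid\calD_n)\ge1/L$. With probability at least $1/(2L)$, therefore, $\Pi_n(A_{t'}\mid\calD_n)\ge1/(2L)$, and hence $Z(t',t')\ge Z(t,t')/(2L)$. Apply Chebyshev's inequality to $\log Z(t',t')-\log Z(t,t')$ and then average over $\omega$. This gives
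\begin{equation}\label{eq:switch}
G(t',t')\ge G(t,t')-Cn^\varsigma\sqrt n\,\eps .
\end{equation}

\textbf{Step 3: Contradiction.} Divide $[0,T]$ into equal steps of length $\Delta\in[c'B/2,c'B]$, where $c'$ is a small constant. Take $b'=-b$ and $t'=t+\Delta$. By \eqref{eq:slope2}, \eqref{eq:move}, \eqref{eq:switch} and \eqref{eq:small2},
\[
G(t',t')\ge G(t,t)+n\Delta\kappa B/8 .
\]
Summing over the steps and using \eqref{eq:mass} and \eqref{eq:small1}, we get
\[
\log\Pi_n(A_T)-\log\Pi_n(A_0)\ge nT\kappa B/8-Cn\eps^2>0 .
\]
Taking $b'=b$ and $t'=t-\Delta$ gives $\log\Pi_n(A_0)-\log\Pi_n(A_T)>0$ in the same way. The sets $A_t$ do not depend on $b'$, so this is a contradiction. \qed

\section{Proofs of Theorems \ref{thm:matern} and \ref{thm:remedy}}

We use three standard facts. First, the reproducing kernel Hilbert space of $\Psi_\alpha$ is $\calH_{\bar\alpha}$ with an equivalent norm \citep{Wend}. Consequently the $j$th eigenvalue of $\Psi_\alpha$ is $O(j^{-2\bar\alpha/p})$.

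Second, for $0\le\nu<\bar\alpha$ and $\delta\le1$, a function with $\|f\|_{\frC_\nu}\lesssim1$ has an approximation $f^\delta$ such that
\begin{equation}\label{eq:smooth}
\|f-f^\delta\|_\infty+\delta^{\bar\alpha}\|f^\delta\|_{\calH_{\bar\alpha}}\lesssim\delta^\nu,\qquad\|f-f^\delta\|_{\calH_\beta}\lesssim1\quad(0\le\beta<\nu).
\end{equation}
It is obtained by truncating a wavelet expansion \citep[Chapter 4]{GN}. For $\nu=0$ take $f^\delta=0$.

Third, the $L_2$-projection $\Pj$ onto $\calS_n$ satisfies the Bramble--Hilbert bounds \citep{DS}
\begin{equation}\label{eq:BH}
\|f-\Pj f\|_\infty\lesssim\ell^\alpha\|f\|_{\frC_\alpha},\qquad\sum_I\ell^p\|f-\Pj f\|^2_{L_\infty(I)}\lesssim\ell^{2\bar\alpha}\|f\|^2_{\calH_{\bar\alpha}},
\end{equation}
where $I$ ranges over the cubes of side $\ell$.

We treat the two priors together, with $\eps=\eps_n$ and $\tau=1$ for \eqref{eq:newprior}. In both cases $\tau=n^{-1/2}\delta^{-\bar\alpha}$ and $\ell/\delta\to0$. Let $\langle\cdot,\cdot\rangle_n$ and $\langle\cdot,\cdot\rangle_g$ be the empirical and $L_2(g)$ inner products. Given the design, let $\HH$ be the reproducing kernel Hilbert space of the prior. For \eqref{eq:newprior} it consists of the functions $f=f_1+J_nf_2$, and $\|f\|_\HH$ is equivalent to the infimum of $\|f_1\|_{\calH_{\bar\alpha}}+\|f_2\|_{\calH_{\bar\alpha}}$ over such decompositions.

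Put $\langle\cdot,\cdot\rangle_*=\langle\cdot,\cdot\rangle_n+n^{-1}\langle\cdot,\cdot\rangle_\HH$. For $h\in L_2(\Omega)$, define $\widetilde h\in\HH$ by $\langle\widetilde h,f\rangle_*=\int hf$ for all $f\in\HH$. Let $\widehat\eta$ be the posterior mean, $\Sigma$ the posterior covariance operator on $L_2(\Omega)$, and $\bar\eta$ the expectation of $\widehat\eta$ given the design. By Gaussian conjugacy, $\bar\eta$ minimizes $\|\eta_0-f\|_n^2+n^{-1}\|f\|_\HH^2$ over $\HH$, and
\begin{equation}\label{eq:conj}
\langle\bar\eta-\eta_0,f\rangle_n=-\frac{\langle\bar\eta,f\rangle_\HH}{n}\quad(f\in\HH),\qquad\int h(\widehat\eta-\bar\eta)=\frac1n\sum_i\widetilde h(\bx_i)e_i,\qquad\Sigma h=\frac{\widetilde h}{n}.
\end{equation}
Thus $\int h\eta$ has posterior variance $\|\widetilde h\|_*^2/n$. This is at least the conditional sampling variance $\|\widetilde h\|_n^2/n$ of $\int h\widehat\eta$.

Let $\calE_n$ be the event that $|\|f\|_n^2-\|f\|_g^2|\le\|f\|_g^2/\log n$ for all $f\in\calS_n$. Each of the $O(n)$ entries in the diagonal blocks of $\mathbf G_n$ is an average of variables whose size and variance are $O(\ell^{-p})$. Bernstein's inequality gives $\mathbb P(\calE_n^c)\le\exp(-c\log^2n)$ for large $n$. On $\calE_n$, identity \eqref{eq:quad} holds, $J_n$ has bounded norm on $L_2(\Omega)$, and each cube has empirical mass $O(\ell^p)$.

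\begin{lemma}[Gaussian Posteriors]\label{lem:gauss}
For either prior, on $\calE_n$ and for all $f\in\HH$,
\begin{gather}
\|f-\Pj f\|_2+\|f-\Pj f\|_n\lesssim(\ell/\delta)^{\bar\alpha}n^{-1/2}\|f\|_\HH,\qquad\|f\|_2\lesssim\|f\|_*,\label{eq:norms}\\
\|\bar\eta-\eta_0\|_2+n^{-1/2}\|\bar\eta\|_\HH\lesssim\delta^\alpha.\label{eq:bias}
\end{gather}
Moreover, $\Rp\lesssim\eps$ and $\Rc\lesssim n^{-1/2}+\E\big[\mathbf 1_{\calE_n}\|\int\bh_{\eta_0}(\bar\eta-\eta_0)\|\big]$.
\end{lemma}

\begin{proof}
Every $f\in\HH$ differs by an element of $\calS_n$ from some $f_1$ with $\|f_1\|_{\calH_{\bar\alpha}}\lesssim\tau\|f\|_\HH$. So \eqref{eq:BH} gives the first part of \eqref{eq:norms}. The second part follows because $\|\Pj f\|_2\lesssim\|\Pj f\|_n$. Comparing the minimizer $\bar\eta$ with $\eta_0^\delta$ gives $\|\bar\eta-\eta_0\|_n+n^{-1/2}\|\bar\eta\|_\HH\lesssim\delta^\alpha$. Applying \eqref{eq:norms} to $\bar\eta-\eta_0^\delta$ then proves \eqref{eq:bias}.

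By \eqref{eq:norms} we have $\|\widetilde h\|_2\lesssim\|\widetilde h\|_*\lesssim\|h\|_2$, so $\Sigma$ has operator norm $O(1/n)$. It is also dominated by the prior covariance. For any finite-dimensional space $\mathcal F$, it follows that $\mathrm{tr}\,\Sigma\lesssim\dim(\mathcal F)/n+\int\mathrm{dist}(\eta,\mathcal F)^2\dd\Pi$. Let $\mathcal F$ be spanned by the first $\lceil\delta^{-p}\rceil$ eigenfunctions of $\Psi_\alpha$ and their images under $J_n$. Then $\mathrm{tr}\,\Sigma\lesssim\delta^{-p}/n+\tau^2\delta^{2\alpha}=2\eps^2$.

Given the design, the squared prediction risk is at most $\|\bar\eta-\eta_0\|_2^2+2\,\mathrm{tr}\,\Sigma$, which is $O(\eps^2)$ on $\calE_n$. Off $\calE_n$ it is bounded by a power of $n$, since this is true of the trace of the prior covariance and of $\|\bar\eta\|_\HH^2\le n\|\eta_0\|_\infty^2$. Hence $\Rp\lesssim\eps$. The bound on $\Rc$ follows from \eqref{eq:taylor}, the $O(1/n)$ variance bounds, $\eps^2\le n^{-1/2}$ and the compactness of $\Theta$.
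\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:matern}]
Since $\delta^{\bar\alpha}\le n^{-1/2}$, we may assume $\gamma\le p/2$. Let $h$ be a coordinate of $\bh_{\eta_0}$. Put $r=h/g$ and $f=\bar\eta-\eta_0$. Then $\|r\|_{\frC_\gamma}\lesssim1$, and \eqref{eq:conj} gives
\[
\int hf=\langle r-r^\delta,f\rangle_g-\frac1n\langle\bar\eta,r^\delta\rangle_\HH+\big[\langle r^\delta,f\rangle_g-\langle r^\delta,f\rangle_n\big].
\]
On $\calE_n$, the first two terms are $O(\delta^{\alpha+\gamma})$ by \eqref{eq:smooth} and \eqref{eq:bias}.

Fix $\beta\in(p/2,\alpha)$. Interpolation between $L_2$ and $\calH_{\bar\alpha}$ gives $\|\bar\eta-\eta_0^\delta\|_{\calH_\beta}\lesssim\delta^{\alpha-\beta}$, so $\|f\|_{\calH_\beta}\lesssim1$ on $\calE_n$. Point evaluations are uniformly bounded on $\calH_\beta$, and $r^\delta$ is bounded. The bracket, as a linear functional of $f$, is therefore an average of $n$ independent, centered, bounded elements of the Hilbert space $\calH_\beta^*$. Its expected norm is $O(n^{-1/2})$, and Lemma \ref{lem:gauss} completes the proof.
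\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:remedy}]
Work on $\calE_n$, and let $h$ be a fixed linear combination of the coordinates of $\bh=\bh_{\eta_0}$. Then $J_nh\in\HH$ and $\|J_nh\|_\HH+\|J_nh\|_n\lesssim1$. By \eqref{eq:quad}, every bounded $f$ satisfies
\begin{equation}\label{eq:transfer}
\Big|\int hf-\langle J_nh,f\rangle_n\Big|\lesssim\|f-\Pj f\|_2+\|f-\Pj f\|_n .
\end{equation}

\textbf{Step 1: Risks.} Take $f=\bar\eta-\eta_0$. By \eqref{eq:BH}, \eqref{eq:norms} and \eqref{eq:bias}, the right side of \eqref{eq:transfer} is $O(\ell^\alpha)$. By \eqref{eq:conj} and \eqref{eq:bias}, $\langle J_nh,f\rangle_n=O(n^{-1/2}\eps_n)$. Since $\alpha>p/2$, we have $\ell^\alpha=o(n^{-1/2})$. Hence $\int h(\bar\eta-\eta_0)=o(n^{-1/2})$ uniformly, and Lemma \ref{lem:gauss} gives both risk bounds.

\textbf{Step 2: The linear term.} By \eqref{eq:transfer} and \eqref{eq:norms}, every $f\in\HH$ satisfies
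\[
|\langle\widetilde h-J_nh,f\rangle_*|\lesssim\big\{(\ell/\delta)^{\bar\alpha}+n^{-1/2}\big\}\|f\|_* .
\]
Thus $\|\widetilde h-J_nh\|_*\to0$. Let $\check r$ be the $L_2(g)$-projection of $h/g$ onto $\calS_n$. For $f\in\calS_n$ we have $\langle\check r,f\rangle_g=\int hf=\langle J_nh,f\rangle_n$, so the definition of $\calE_n$ gives $\|J_nh-\check r\|_n=O(1/\log n)$. Also $\E\|\check r-h/g\|_n^2=\|\check r-h/g\|_g^2\to0$, because $\ell\to0$.

It follows that $\|\widetilde h-h/g\|_n\to0$ and $\|\widetilde h\|_*^2\to\int h^2/g$ in probability. By \eqref{eq:conj} and Step 1,
\[
\int\bh(\widehat\eta-\eta_0)=\frac1n\sum_i\frac{\bh(\bx_i)}{g(\bx_i)}e_i+o_{\mathbb P}(n^{-1/2}).
\]
Since $\eps_n^2=o(n^{-1/2})$, \eqref{eq:taylor} gives the expansion of $\widehat\btheta$. Furthermore, $\bz=\sqrt n\int\bh(\eta-\widehat\eta)$ has posterior law $\mathrm N(\bm0,\bm\Gamma_n)$, where $\bm\Gamma_n\to\bm\Gamma$ in probability. The matrix $\bm\Gamma$ is positive definite by Lemma \ref{lem:taylor}.

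\textbf{Step 3: Total variation.} Put $\mathbf c=\bm\Gamma_n^{-1}\widetilde\bh$. Its coordinates are $O_{\mathbb P}(1)$ in $L_2(\Omega)$, and $\int\bh\,\mathbf c\T$ is the identity matrix. Under the posterior, $\eta=\eta^\perp+n^{-1/2}\mathbf c\T\bz$, where $\eta^\perp$ is independent of $\bz$ and $\int\bh\eta^\perp=\int\bh\widehat\eta$. With posterior probability $1-o_{\mathbb P}(1)$, we have $\|\eta^\perp-\eta_0\|_2\le\eps_n\log n$. Uniformly over such $\eta^\perp$, Lemma \ref{lem:taylor} shows that the map
\[
\bz\mapsto\sqrt n\big(\btheta^*_{\eta^\perp+n^{-1/2}\mathbf c\T\bz}-\widehat\btheta\big)
\]
converges in probability to the identity, in the $C^1$ norm on every fixed ball. A map that is $C^1$-close to the identity on a ball is injective there, with Jacobian close to one. Change variables on the ball and then let its radius grow. This shows that the conditional law of $\sqrt n(\btheta-\widehat\btheta)$ given $\eta^\perp$ tends to $\mathrm N(\bm0,\bm\Gamma)$ in total variation. Averaging over $\eta^\perp$ finishes the proof.
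\end{proof}

\section{Proof of Corollary \ref{cor:exact}}

(a) The upper bound is Theorem \ref{thm:matern} with $\eps=\eps_n$. For $\gamma<p/2$, the lower bound is Theorem \ref{thm:main} with $\eps=L\eps_n$. Indeed, $\delta^{2\alpha}/\eps^2$ is then constant, and $\eps^2=o(\delta^{\alpha+\gamma})$ because $\gamma<\alpha$.

For $\gamma\ge p/2$, consider the pairs $(\zeta_t,g_*)$ at $t=0$ and $t=n^{-1/2}$. Their data laws have bounded Kullback--Leibler divergence. Their calibration parameters differ by order $n^{-1/2}$, since the first coordinate of $\int\dot y^s(\cdot,\btheta^*_{\zeta_0})r_0$ is $\pm\int\psi_0^2/g_*\ne0$. Le Cam's two-point bound, applied to a posterior draw, gives $\sup_\calO\Rc\gtrsim n^{-1/2}$.

(b) Let $\eps_n'$ be the stated rate. The assumptions give $\eps_n=o(\eps_n')$ and $\eps_n'=o(n^{-1/4})$. At $\eps=\eps_n'$ we have $\delta^{\alpha+\gamma}=n^{-1/2}$, so Theorem \ref{thm:matern} gives the upper bound.

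For the lower bound take $\eps=c''\eps_n'$ with $c''<1$. Then $\delta^{\alpha+\gamma}=(c'')^{-2(\alpha+\gamma)/p}n^{-1/2}$. Also $\delta^{2\alpha}/\eps^2=n\delta^{2\alpha+p}\ge\delta^{p-2\gamma}\ge\delta^\gamma$, because $\gamma\ge p/3$. If $c''$ is small enough and $n$ is large, Theorem \ref{thm:main} shows that $\sup_\calO\Rp\le\eps$ forces $\sup_\calO\Rc>Ln^{-1/2}$. \qed

\end{document}
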